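# Warm Starting Second-order Cone Programs: Quadratic Convergence with Polynomial Constants for Most Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We re-solve a perturbed second-order cone program, or any symmetric cone program, from an old solution that need not be nondegenerate, strictly complementary or unique. Let the new constraint matrix have full row rank and norm at most 1. Let the new right-hand side and cost range over a convex body containing a ball of radius $r$. Outside a part of relative volume $p$, every such problem that has a primal-dual solution within distance $D\ge r$ of the old one is solved to distance $\epsilon\le r/8$ with
$$O\big(\sqrt n\,\ln(2ND/(pr))\big)+\lceil\log_2\log_8(r/\epsilon)\rceil$$
linear systems in exact arithmetic. Here $N$ is the number of variables and $n$ is the rank of the cone. The final steps are full Newton steps, and they converge Q-quadratically with constant $O(N^2\sqrt n\,D/(pr)^2)$. The proof rests on two volume estimates, which make generic strict complementarity and generic nondegeneracy quantitative. An example shows that an earlier perturbation theorem fails as stated.

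**Key words.** Second-order cone, symmetric cone, warm start, semismooth Newton's method, smoothed analysis

## 1 Introduction and Notations

### 1.1 Motivation

This paper asks how quickly a second-order cone program (SOCP) can be re-solved after its data change, when nothing is known about the regularity of the old solution.

Xia [26] writes the optimality conditions as semismooth equations and assumes that every generalized Jacobian at the old solution is nonsingular. Theorem 5 of [26] asserts that, after any sufficiently small perturbation, Newton's iterates from the old solution converge Q-quadratically to the new one. The assumption excludes degenerate problems, and "sufficiently small" is not bounded in terms of the dimension. Moreover, without strict complementarity the assertion can fail: in §6 the iterates oscillate forever for arbitrarily small perturbations.

Later work obtains fast local convergence under nondegeneracy [12, 14, 16], under weaker regularity conditions [10], or under a regularity condition on a high-order predictor [15]. The neighborhoods in these results depend on condition numbers of the instance, which can be arbitrarily bad. The warm start of [11] works at a fixed barrier parameter, so its admissible perturbation may shrink with the tolerance. Interior point warm starts [5, 22] carry no doubly logarithmic guarantee. Renegar's algebraic algorithm [20] has $\log\log(1/\epsilon)$ cost on every instance, but with a factor exponential in the dimension.

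Nondegeneracy and strict complementarity are known to hold for almost all data [2, 8, 18]. Such statements give no rate, because a small perturbation of a degenerate problem is nearly degenerate. The closest quantitative result is the smoothed analysis of termination by Spielman and Teng [23]. It concerns linear programs in which the constraint matrix is also random. For other cones, probabilistic bounds are known for the condition of the feasibility problem [3].

We prove polynomial bounds on the conditioning of the *optimal solution*, for every symmetric cone and every fixed constraint matrix of full row rank (Theorem 1). They improve the perturbation theorem of [26] in two ways.

- **Every old solution, most perturbations (Theorem 3).** The regularity assumption and the smallness requirement are both removed. For most solvable problems in any full-dimensional convex family of right-hand sides and costs, Q-quadratic convergence begins after an explicit number of steps and has an explicit constant.
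- **Most old problems, every small perturbation (Theorem 2).** Newton's method converges Q-quadratically from the old solution itself. The admissible perturbations have explicit, inverse polynomial size.

We know of no earlier bounds of this kind for second-order cone or semidefinite programs.

The paper has seven parts. In §2 the optimality conditions become one equation, and §3 gives the local estimates for Newton's method. The volume estimates are proved in §4. In §5 we globalize the method and prove the main theorem. The example is in §6, and §7 summarizes what is and is not obtained.

### 1.2 Notations

Throughout, $\mathcal Q\subset\mathbb R^N$ is the cone of squares of a Euclidean Jordan algebra of rank $n$. The product is $\circ$, the identity is $e$, and coordinates are chosen so that $x^Ts=\operatorname{tr}(x\circ s)$.

On a second-order cone block of dimension at least 2,
$$x\circ s=(x^Ts;\ x_0\bar s+s_0\bar x)/\sqrt2,$$
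and the eigenvalues of $x$ are $(x_0\pm\|\bar x\|)/\sqrt2$. Thus for an SOCP, $n$ is at most twice the number of blocks. For a semidefinite program, $n$ is the order of the matrices. Norms are Euclidean or spectral unless marked otherwise.

We use the following standard facts [4, 9, 24].

- Every $v$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, each 1-Lipschitz in $v$, and $\|v\|^2=\sum\lambda_a^2$. Functions such as $|v|$ and $\operatorname{sgn}v$ act on the eigenvalues.
- The operator $L_v=v\circ(\cdot)$ acts as $(\lambda_a+\lambda_b)/2$ on the mutually orthogonal Peirce spaces $V_{ab}$ of $v$. In particular $\|L_v\|\le\|v\|$.
- If $f$ is $C^1$ near the eigenvalues of $v$, then $w\mapsto f(w)$ is $C^1$ near $v$. Its derivative at $v$ acts on $V_{ab}$ as the divided difference of $f$ at $\lambda_a,\lambda_b$.
- For $x\in\operatorname{int}\mathcal Q$, the operator $Q_x=2L_x^2-L_{x^2}$ is positive definite. Its square root $G$ maps $\mathcal Q$ onto itself and satisfies $Ge=x$, $(Gy)^{-1}=G^{-1}y^{-1}$ and $Q_{Gy}=GQ_yG$.

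We write $v_\pm=(|v|\pm v)/2$ and $\gamma(v)=\min_a|\lambda_a|$. The *share* of a subset of a convex body $\mathcal B$ is its volume divided by the volume of $\mathcal B$.

## 2 The System

Consider $\min\{c^Tx: Ax=b,\ x\in\mathcal Q\}$, where $A\in\mathbb R^{m\times N}$ has full row rank. We call the problem *solvable* if its optimality conditions
$$Ax=b,\qquad A^Ty+s=c,\qquad x,s\in\mathcal Q,\qquad x^Ts=0\tag1$$
have a solution.

Let $A^+$ be the pseudoinverse of $A$, and let $P=A^+A$. The matrix $U=2P-I$ is orthogonal. As in Robinson's normal map [21], we use the single variable $v=x-s$. Set
$$F(v)=Pv_+-(I-P)v_-=\tfrac12(v+U|v|),\qquad q=A^+b-(I-P)c,\tag2$$
and $\operatorname{res}(v)=\|F(v)-q\|$. By a *solution* we mean a root of $F(v)=q$.

**Lemma 1**

(i) $\operatorname{res}(v)$ is the distance from $(v_+,v_-)$ to the affine set $\mathcal A=\{(x,s):Ax=b,\ c-s\in\operatorname{range}A^T\}$. The pairs $(x,s)$ satisfying (1) are the pairs $(v_+,v_-)$ with $F(v)=q$.

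(ii) $\||v|-|w|\|\le\|v-w\|$ and $\|F(v)-F(w)\|^2\le(F(v)-F(w))^T(v-w)$.

(iii) If $v^*$ is a solution and $w$ lies on the segment $[v^*,v]$, then $\operatorname{res}(w)^2\le\operatorname{res}(v)\,\|w-v^*\|$.

**Proof:** By Moreau's decomposition, the orthogonal pairs in $\mathcal Q\times\mathcal Q$ are exactly the pairs $(v_+,v_-)$. Also,
$$\operatorname{res}(v)^2=\|Pv_+-A^+b\|^2+\|(I-P)(v_--c)\|^2.$$
This gives (i).

We have $(v_+-w_+)^T(v_--w_-)=-v_+^Tw_--w_+^Tv_-\le0$, which is the first inequality of (ii). Hence $2F-I$ is nonexpansive, which is the second.

By (ii), $F$ is monotone, so
$$\operatorname{res}(w)^2\le(F(w)-q)^T(w-v^*)\le(F(v)-q)^T(w-v^*).$$
This gives (iii). ■

In particular, $F$ is nonexpansive and $\|(v_+,v_-)-(w_+,w_-)\|\le\|v-w\|$. Distances in $v$ therefore control distances in $(x,s)$.

## 3 Newton's Method

At a solution, $\gamma(v)>0$ is strict complementarity. For any $v$ with $\gamma(v)>0$, put
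$$S(v)=L_{|v|}^{-1}L_v,\qquad W(v)=\tfrac12(I+S(v)),$$
$$J(v)=\tfrac12(I+US(v))=PW(v)+(I-P)(I-W(v)).\tag3$$
On $V_{ab}$, the operator $S(v)$ acts as $(\lambda_a+\lambda_b)/(|\lambda_a|+|\lambda_b|)$. Hence $\|S(v)\|\le1$ and $\|J(v)\|\le1$.

We call $v$ *regular* if $\gamma(v)>0$ and $J(v)$ is nonsingular. We then write $K(v)=\|J(v)^{-1}\|\ge1$.

**Lemma 2** Let $\gamma(v)>0$. For every $w$,
$$\|F(w)-F(v)-J(v)(w-v)\|\le\frac{\|w-v\|^2}{2\gamma(v)}.\tag4$$
If also $\gamma(w)>0$, then
$$\|J(w)-J(v)\|\le\frac{\|w-v\|}{\gamma(v)}.\tag5$$

**Proof:** Let $h=w-v$ and $k=|w|-|v|$, so that $\|k\|\le\|h\|$. Subtracting $|v|^2=v^2$ from $|w|^2=w^2$ gives
$$k-S(v)h=\tfrac12L_{|v|}^{-1}(h^2-k^2).$$
Since $\|L_{|v|}^{-1}\|\le1/\gamma(v)$, (4) follows. Estimate (5) follows from the identity $S(w)-S(v)=L_{|v|}^{-1}\big(L_h-L_kS(w)\big)$. ■

Thus $J=F'$ wherever $\gamma>0$, and the Newton step is
$$v^{\rm N}=v-J(v)^{-1}(F(v)-q).\tag6$$
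Where $\gamma(v)=0$, we let $J(v)$ in (6) be any element of the B-subdifferential $\partial_BF(v)$.

**Lemma 3** Let $v^*$ be a regular solution with $\gamma(v^*)\ge\gamma>0$ and $K(v^*)\le K$. Put $\rho=\gamma/(8K)$.

(i) If $\|v-v^*\|\le\rho$, then $v$ is regular and
$$\|v^{\rm N}-v^*\|\le\frac K\gamma\|v-v^*\|^2,\qquad\operatorname{res}(v^{\rm N})\le\tfrac12\operatorname{res}(v).$$

(ii) If $\operatorname{res}(v)<\gamma/(16K^3)$, then $\|v-v^*\|<\rho$. In particular, $v^*$ is the only solution.

**Proof:** Let $a=\|v-v^*\|\le\rho$. Then $\gamma(v)\ge7\gamma/8$, and (5) gives $K(v)\le8K/7$. By (4),
$$\|v^{\rm N}-v^*\|\le\frac{8K}7\cdot\frac{4a^2}{7\gamma}\le\frac K\gamma a^2\le\frac a8.$$
Applying (4) at $v^*$ and then at $v$ gives
$$\operatorname{res}(v)\ge\frac aK-\frac{a^2}{2\gamma}\ge\frac{15a}{16K},\qquad
\operatorname{res}(v^{\rm N})\le\frac4{7\gamma}\Big(\frac{9a}8\Big)^2\le\frac a{8K}.$$
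This proves (i).

If $\|v-v^*\|\ge\rho$, take $w\in[v^*,v]$ at distance $\rho$ from $v^*$. The lower bound above and Lemma 1(iii) give $\operatorname{res}(v)\ge(15/16)^2\rho/K^2\ge\gamma/(16K^3)$. ■

## 4 Perturbation

Fix $A$. Let $\mathcal B$ be a compact convex set of pairs $(b,c)$, and assume that
$$\mathcal B\ \text{contains a ball of radius }\ r\max\{1,\|A\|\}.\tag7$$
The center of $\mathcal B$ may be a degenerate or unsolvable problem. The following theorem is the basis of all our bounds.

**Theorem 1** Assume (7). Let $v^\circ\in\mathbb R^N$ and $t,D,K>0$.

(i) Almost every solvable pair $(b,c)$ has a unique solution $v^*$, and $v^*$ is regular.

(ii) The solvable pairs in $\mathcal B$ with $\gamma(v^*)\le t$ have share at most $4N\sqrt n\,t/r$.

(iii) The solvable pairs in $\mathcal B$ with $\|v^*-v^\circ\|\le D$ and $K(v^*)\ge K$ have share at most $6ND/(rK)$.

For each of (ii) and (iii) we construct an injective map of the data that moves points only slightly and does not decrease volume. The map for (ii) is in the spirit of Ta-Shma's proof of the isolation lemma [25]. The map for (iii) adapts the area estimates for monotone maps in [1]. We first need a determinant inequality.

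**Lemma 4** Let $P$ be an orthogonal projector, and let $D_1,D_2$ be diagonal in a common orthonormal basis. Then $\det(PD_1+(I-P)D_2)$ is a polynomial with nonnegative coefficients in the diagonal entries of $D_1$ and $D_2$.

**Proof:** Expand the determinant by linearity in each column. Every coefficient has the form
$$\det\big(PE+(I-P)(I-E)\big)=\det\tfrac12\big(I+(2P-I)(2E-I)\big),$$
where $E$ is a diagonal 0–1 matrix. The matrix $(2P-I)(2E-I)$ is orthogonal. Hence the matrix on the right has no negative real eigenvalue, and its determinant is nonnegative. ■

We now prove Theorem 1.

**Proof:** Use the linear coordinates $(q,g)$ for $(b,c)$, where $g=Pc$. The inverse change is $b=Aq$, $c=g-(I-P)q$, and it has norm at most $\max\{1,\|A\|\}$. Shares are unchanged, and in the new coordinates $\mathcal B$ contains a ball of radius $r$.

The dimension is $m+N\le2N$. By convexity, the $a$-neighborhood $\mathcal B_a$ of $\mathcal B$ satisfies
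$$\operatorname{vol}\mathcal B_a\le(1+a/r)^{2N}\operatorname{vol}\mathcal B.\tag8$$
The maps below act on $q$ and leave $g$ fixed.

*Proof of (i).* Let $\Omega$ be the open set of regular points. The set $\{\gamma=0\}$ is the zero set of a nonzero polynomial. It is therefore null, and so is its image under the Lipschitz map $F$. The critical values of $F$ on $\{\gamma>0\}$ form a null set by Sard's theorem. So almost every $q$ in the range of $F$ belongs to $F(\Omega)$.

For such $q$ the solution is unique, by Lemma 3(ii). Hence $F$ is a diffeomorphism of $\Omega$ onto the open set $F(\Omega)$. Denote its inverse by $\Phi$.

*Proof of (ii).* On $\{\gamma>0\}$ define
$$T(v)=v+t\operatorname{sgn}v.$$
This map is $C^1$ and injective. It satisfies $\gamma(T(v))=\gamma(v)+t$ and $\|T(v)-v\|=t\sqrt n$. By (3),
$$(F\circ T)'(v)=PD_1+(I-P)D_2,$$
where $D_1=W(T(v))\,T'(v)$ and $D_2=(I-W(T(v)))\,T'(v)$.

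The points $v$ and $T(v)$ have a common Jordan frame. The operators therefore act on the spaces $V_{ab}$ as the following scalars, where $\ell=\lambda_a-\lambda_b$.

| signs | $W(v)$ | $I-W(v)$ | $T'(v)$ | $D_1$ | $D_2$ |
|---|---|---|---|---|---|
| $\lambda_a,\lambda_b>0$ | $1$ | $0$ | $1$ | $1$ | $0$ |
| $\lambda_a,\lambda_b<0$ | $0$ | $1$ | $1$ | $0$ | $1$ |
| $\lambda_a>0>\lambda_b$ | $\lambda_a/\ell$ | $-\lambda_b/\ell$ | $(\ell+2t)/\ell$ | $(\lambda_a+t)/\ell$ | $(t-\lambda_b)/\ell$ |

Thus $D_1\ge W(v)\ge0$ and $D_2\ge I-W(v)\ge0$ entrywise. Lemma 4 gives
$$\det(F\circ T)'(v)\ge\det J(v)\ge0.$$
Consequently $T(\Omega)\subset\Omega$, and $\Psi=F\circ T\circ\Phi$ is injective on $F(\Omega)$ with Jacobian determinant at least 1. Since $F$ is nonexpansive, $\Psi$ moves points by at most $a=t\sqrt n$.

Let $\mathcal G$ be the set of pairs with a regular solution, and let $\mathcal G_t\subset\mathcal G$ be the set where $\gamma(v^*)>t$. The map $\Psi$ sends $\mathcal B\cap\mathcal G$ into $\mathcal B_a\cap\mathcal G_t$. Hence
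$$\operatorname{vol}(\mathcal B\cap\mathcal G)\le\operatorname{vol}(\mathcal B_a\cap\mathcal G_t)\le\operatorname{vol}(\mathcal B\cap\mathcal G_t)+\operatorname{vol}\mathcal B_a-\operatorname{vol}\mathcal B.$$
By (8), the share of $\mathcal B\cap(\mathcal G\setminus\mathcal G_t)$ is at most $\exp(\xi)-1$, where $\xi=2Na/r$. If $\xi\le1$, this is at most $2\xi$. If $\xi>1$, the claimed bound is trivial.

*Proof of (iii).* Put $\eta=r/(2ND)$, and on $F(\Omega)$ define
$$\Psi(q)=q+\eta(\Phi(q)-v^\circ).$$
The map $\Phi$ is monotone, so $\Psi$ is injective, and $M=\Phi'(q)=J(v^*)^{-1}$ satisfies $h^TMh\ge0$ for all $h$. It follows that
$$\|(I+\eta M)h\|^2\ge\|h\|^2+\eta^2\|Mh\|^2.$$
So every singular value of $\Psi'(q)$ is at least 1, and the largest is at least $\eta\|M\|$. Therefore $|\det\Psi'(q)|\ge\eta K(v^*)$.

Let $\mathcal Z\subset\mathcal B\cap\mathcal G$ be the set described in (iii). On $\mathcal Z$, the map $\Psi$ moves points by at most $r/(2N)$. By (8),
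$$\eta K\operatorname{vol}\mathcal Z\le\Big(1+\frac1{2N}\Big)^{2N}\operatorname{vol}\mathcal B\le3\operatorname{vol}\mathcal B.$$
This is (iii). ■

**Remark 1** The dependence on $t/r$ in (ii) is sharp. For $\mathcal Q=\mathbb R_+$, $A=1$ and $\mathcal B=[0,2r]\times[-r,r]$, we have $v^*=b$ when $b>0$. The share is then $t/(2r)$ for $t\le2r$.

For $0<p\le1$ and $D\ge r$, put
$$\gamma_*=\frac{pr}{8N\sqrt n},\qquad K_*=\frac{12ND}{pr}.\tag9$$
By Theorem 1, there is a set $\mathcal E(v^\circ,D,p)\subset\mathcal B$ of share at most $p$ with the following property:
$$\text{outside }\mathcal E,\text{ any solution with }\|v^*-v^\circ\|\le D\text{ is regular, with }\gamma(v^*)\ge\gamma_*\text{ and }K(v^*)\le K_*.\tag{10}$$

We first apply this to the old problem.

**Theorem 2** Assume (7), $0<p\le1$ and $D\ge r$. Let the old problem have data $(A,b,c)$ with $(b,c)\in\mathcal B\setminus\mathcal E(0,D,p)$, and let it have a solution $v^{\rm old}$ of norm at most $D$. Perturb $A$, $b$ and $c$ arbitrarily, subject to
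$$\|\Delta A\|\le\frac{pr\,\sigma_{\min}(A)}{24ND},\qquad\delta\le\frac{10^{-6}p^3r^3}{N^3\sqrt n\,D^2},$$
where $\delta$ is the residual of $v^{\rm old}$ in the new problem.

Then the new problem has a unique solution $v^*$. The iterates (6) from $v^{\rm old}$ converge to it and satisfy, from the first step on,
$$\|v^{k+1}-v^*\|\le6(K_*/\gamma_*)\|v^k-v^*\|^2.$$

**Proof:** Mark the new quantities with a tilde. The hypotheses give $\|\Delta A\|\le\sigma_{\min}(A)/(2K_*)$ and $\delta\le\gamma_*/(200K_*^2)$. So $\tilde A$ has full row rank. The two projectors have equal rank, and hence
$$\|\tilde P-P\|=\|(I-\tilde P)P\|\le\frac{\|\Delta A\|}{\sigma_{\min}(A)}\le\frac1{2K_*}.$$
Since $\tilde J-J=(\tilde P-P)S$, (10) gives $\tilde K(v^{\rm old})\le2K_*$.

Consider the map $w\mapsto w-\tilde J(v^{\rm old})^{-1}(\tilde F(w)-\tilde q)$ on the ball of radius $4K_*\delta$ about $v^{\rm old}$. By (5), its derivative has norm at most $8K_*^2\delta/\gamma_*\le\frac12$. It moves the center by at most $2K_*\delta$. So it has a fixed point $v^*$ in the ball, and there $\gamma(v^*)\ge3\gamma_*/4$ and $\tilde K(v^*)\le4K_*$.

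Apply Lemma 3 with these two bounds. Its radius is $3\gamma_*/(128K_*)\ge4K_*\delta$, and the conclusion follows. ■

## 5 Globalization

From now on $v^{\rm old}\in\mathbb R^N$ is arbitrary, and $(A,b,c)$ is the new problem. Deleted blocks are dropped from $v^{\rm old}$, and new blocks are filled with zeros. We assume $\delta=\operatorname{res}(v^{\rm old})>0$.

### 5.1 Path Following

We need a sequence whose residuals decrease at a rate governed by the distance from $v^{\rm old}$ to a solution. We combine three known devices: the self-dual embedding [27], the smoothed starting point of [5], and short-step path following [17]. The estimate we need is proved here for completeness.

Put $n'=n+1$ and
$$x^0,\ s^0=\tfrac12\Big(\sqrt{(v^{\rm old})^2+4\delta^2e}\ \pm\ v^{\rm old}\Big).$$
Then $x^0-s^0=v^{\rm old}$ and $s^0=\delta^2(x^0)^{-1}$. Also $\|x^0-v_+^{\rm old}\|=\|s^0-v_-^{\rm old}\|\le\delta\sqrt n$.

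We work with pairs $Z=(X,Y)$, where $X=(x;\tau)$ and $Y=(s;\kappa)$, in the algebra of $\mathcal Q\times\mathbb R_+$. This algebra has rank $n'$. Let
$$[Z,Z']=X^TY'+X'^TY,\qquad Z^0=\big((x^0;1),(s^0;\delta^2)\big),$$
$$\mathcal H=\{Z:\ Ax=\tau b,\ s=\tau c-A^Ty,\ \kappa=b^Ty-c^Tx\ \text{ for some }y\},$$
$$\mathcal M=\{H+\theta Z^0:\ H\in\mathcal H,\ \theta\in\mathbb R,\ [H,Z^0]=(1-\theta)n'\delta^2\}.$$

The subspace $\mathcal H$ has dimension $N+1$, and $X^TY=0$ on it. Hence $[\cdot,\cdot]$ vanishes on $\mathcal H\times\mathcal H$. Since $[Z^0,Z^0]=2n'\delta^2$, the set $\mathcal M$ is affine of dimension $N+1$, and it contains $Z^0$. Expanding the products gives, for $Z,Z'\in\mathcal M$,
$$X^TY=\theta n'\delta^2,\qquad(X-X')^T(Y-Y')=0.\tag{11}$$

Let $\beta=1+1/(8\sqrt{n'})$ and $\mu_k=\delta^2\beta^{-k}$. The $k$th *path step* finds $Z^k\in\mathcal M$ from the linear system
$$Y^k+\mu_kQ_{X^{k-1}}^{-1}X^k=2\mu_k(X^{k-1})^{-1},\tag{12}$$
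and returns $\hat v^k=(x^k-s^k)/\tau^k$.

**Lemma 5** All path steps are well defined. If there is a solution within distance $D$ of $v^{\rm old}$, and $0<\epsilon\le\delta$, then
$$\operatorname{res}(\hat v^k)<\epsilon\qquad\text{for all }k\ge36\sqrt{n'}\,\ln(4n'D/\epsilon).$$

**Proof:** Suppose $X^{k-1}$ is interior. By (11) and the positive definiteness of $Q_{X^{k-1}}$, the homogeneous form of (12) has only the zero solution. So (12) has a unique solution. With $G_k=Q_{X^{k-1}}^{1/2}$, it can be written as
$$X^k=G_k(e+u^k),\qquad Y^k=\mu_kG_k^{-1}(e-u^k).$$
The point $Z^0$ also has this form, with $G_0=G_1$ and $u^0=0$.

We show by induction that $\|u^k\|\le1/4$, which keeps $X^k$ and $Y^k$ interior. Applying (11) to $Z^{k+1}$ and $Z^k$ gives
$$(u^{k+1})^T\big(e-u^{k+1}-G_{k+1}Y^k/\mu_{k+1}\big)=0.$$
Hence $\|u^{k+1}\|^2\le w^TQ_{X^k}w$, where $w=(X^k)^{-1}-Y^k/\mu_{k+1}$. Now
$$Q_{X^k}=G_kQ_{e+u^k}G_k,\qquad G_kw=(e+u^k)^{-1}-\beta(e-u^k).$$
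Therefore
$$\|u^{k+1}\|\le\big\|e-\beta\big(e-(u^k)^2\big)\big\|\le\tfrac18+\tfrac98\cdot\tfrac1{16}<\tfrac14 .$$

Drop the index $k$. We have $X^TY=\mu(n'-\|u\|^2)$, so $0<\theta\le\mu/\delta^2$ by (11). The scalar block gives $\tau\kappa\ge15\mu/16$.

Let $v^*$ be the given solution, and put $H^*=((v^*_+;1),(v^*_-;0))\in\mathcal H$. The vectors $x^0-v^*_+$ and $s^0-v^*_-$ differ by $v^{\rm old}-v^*$, so their inner product is at least $-D^2/4$. Also $\delta\le D$, because $F$ is nonexpansive. Thus
$$\kappa\le[Z,H^*]=\theta[Z^0,H^*]=\theta\big(n'\delta^2-(x^0-v_+^*)^T(s^0-v_-^*)\big)\le2n'D^2\mu/\delta^2 .$$
It follows that $\tau\ge\delta^2/(3n'D^2)$.

By the definition of $\mathcal M$, the distance from $(x,s)/\tau$ to $\mathcal A$ is $\theta/\tau$ times the distance from $(x^0,s^0)$ to $\mathcal A$. The latter is at most $(1+\sqrt{2n})\delta$.

Next, the vector $g=x/\tau-\hat v_+=s/\tau-\hat v_-$ satisfies
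$$\|g\|^2=(x/\tau-\hat v_+)^T(s/\tau-\hat v_-)\le x^Ts/\tau^2\le n'\mu/\tau^2.$$
Using $\theta\delta\le\sqrt\mu$ and Lemma 1(i), we obtain
$$\operatorname{res}(\hat v^k)\le\frac{4\sqrt{n'\mu_k}}{\tau}\le12\,n'^{3/2}\,\frac{D^2}\delta\,\beta^{-k/2}.$$
The claim follows from $\delta\ge\epsilon$ and $\ln\beta\ge1/(9\sqrt{n'})$. ■

### 5.2 The Algorithm

Start with $v=v^{\rm old}$, and repeat the following while $\operatorname{res}(v)>0$.

1. If the Newton step (6) exists and $\operatorname{res}(v^{\rm N})\le\frac12\operatorname{res}(v)$, set $v=v^{\rm N}$.
2. Otherwise, perform the next path step. If its output $\hat v$ has a smaller residual than $v$, set $v=\hat v$.

Each Newton attempt and each path step solves one linear system of order $O(N)$. The algorithm does not use $r$, $D$, $p$ or any condition number. Our main result is the following.

**Theorem 3** Let $A$ have full row rank, let $\mathcal B$ satisfy (7), and let $0<p\le1$ and $D\ge r$. For every $v^{\rm old}\in\mathbb R^N$ there is a set $\mathcal E\subset\mathcal B$ of share at most $p$ such that the following holds.

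Suppose $(b,c)\in\mathcal B\setminus\mathcal E$ has a solution $v^*$ with $\|v^*-v^{\rm old}\|\le D$. Then $v^*$ is the only solution. After at most
$$C\sqrt n\,\ln\frac{2ND}{pr}\tag{13}$$
linear systems, where $C$ is an absolute constant, the algorithm takes only full Newton steps. Numbered from that point, the iterates satisfy
$$\|v^{j+1}-v^*\|\le\frac{96N^2\sqrt n\,D}{p^2r^2}\,\|v^j-v^*\|^2,\qquad\|v^j-v^*\|\le r\,8^{-2^j}.\tag{14}$$
In particular, distance $\epsilon\le r/8$ is reached after $\lceil\log_2\log_8(r/\epsilon)\rceil$ further systems.

**Proof:** Take $\mathcal E=\mathcal E(v^{\rm old},D,p)$ and $\epsilon_0=\gamma_*/(16K_*^3)$. By (10), Lemma 3 applies with $\gamma_*$ and $K_*$. This gives uniqueness.

The residual of $v$ never increases. We count the systems solved while it is at least $\epsilon_0$; there are none if $\delta<\epsilon_0$.

- By Lemma 5, there are at most $1+36\sqrt{n'}\ln(4n'D/\epsilon_0)$ path steps.
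- Each rejected Newton attempt is followed by a path step.
- Each accepted Newton step halves the residual, so there are at most $1+\log_2(D/\epsilon_0)$ of them.

By (9), $D/\epsilon_0=128\cdot12^3N^4\sqrt n\,(D/(pr))^4$. Since $n\le N$, the total is bounded by (13).

Once the residual is below $\epsilon_0$, Lemma 3(ii) places $v$ within $\gamma_*/(8K_*)$ of $v^*$. By Lemma 3(i), every later Newton step is accepted, and the first inequality of (14) holds. By induction, $(K_*/\gamma_*)\|v^j-v^*\|\le8^{-2^j}$. As $\gamma_*/K_*\le r$, this gives the second inequality. ■

**Corollary 1**

(i) If every pair in $\mathcal B$ has a solution within distance $D\ge r$ of $v^{\rm old}$, then the mean number of systems needed to reach distance $\epsilon\le r/8$ is at most
$$O\big(\sqrt n\ln(2ND/r)\big)+\lceil\log_2\log_8(r/\epsilon)\rceil .$$

(ii) Let $\|A\|\le1$, and let $(b,c)$ be Gaussian with arbitrary mean and covariance $\sigma^2I$. Then Theorems 1–3 hold with $r=\sigma\sqrt N$ and with probability in place of share.

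**Proof:** For (i), integrate (13) over $p\in(0,1]$.

For (ii), let $d=m+N$. The Gaussian law is a mixture of uniform laws on concentric balls of radius $\sigma\chi$, where $\chi^2$ is chi-square with $d+2$ degrees of freedom. The bounds of Theorem 1 are linear in $1/r$, and
$$\mathbb E\,\chi^{-1}\le(\mathbb E\,\chi^{-2})^{1/2}=d^{-1/2}\le N^{-1/2}.$$
Theorems 2 and 3 use the distribution only through Theorem 1. ■

The next proposition describes what remains true without an exceptional set. Part (ii) is a routine consequence of the local theory of [19]. Its hypothesis is the counterpart for (2) of the one in [26], and it is equivalent to primal and dual nondegeneracy [13].

**Proposition 1**

(i) On every solvable problem, the residuals of the algorithm tend to zero.

(ii) Let $v^{\rm old}$ solve an old problem whose matrix has full row rank. Suppose every element of Clarke's Jacobian $\partial F^{\rm old}(v^{\rm old})$ is nonsingular. Then there is a constant $C_0$ such that every sufficiently close problem has a unique solution $v^*$, and $\|v^*-v^{\rm old}\|\le C_0\delta$. On each such problem the algorithm eventually takes only Newton steps, which converge Q-quadratically.

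**Proof:** Either the residual is halved infinitely often, or there are infinitely many path steps, or a solution is reached. So Lemma 5 gives (i).

For (ii), Clarke's implicit function theorem [6, §7.1] gives a locally unique root of $F(v)=q$ that is Lipschitz in $(A,q)$. Hence $\|v-v^*\|\le C_0\operatorname{res}(v)$ for $v$ near $v^{\rm old}$. By Lemma 1(iii) and part (i), $v^*$ is the only solution and the iterates tend to it.

By upper semicontinuity, all elements of $\partial F(v^*)$ are nonsingular. Moreover, $F$ is strongly semismooth [24]. Under these two conditions, $\|v^{\rm N}-v^*\|=O(\|v-v^*\|^2)$ near $v^*$ [19]. Thus $\operatorname{res}(v^{\rm N})=O(\operatorname{res}(v)^2)$, and all Newton steps are eventually accepted. ■

We finally specialize to the perturbations of [26]. For each new matrix $A$, these form the cube
$$\mathcal B(\upsilon)=\big\{(b,c):\ \|(b-Ax^{\rm old};\ c-A^Ty^{\rm old}-s^{\rm old})\|_\infty\le\upsilon\big\}.$$

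**Corollary 2** Let the old problem have a matrix of full row rank and strictly feasible primal and dual points. Let $(x^{\rm old},y^{\rm old},s^{\rm old})$ be any of its solutions.

There are $\upsilon_0,D>0$ such that, whenever $\|\Delta A\|\le\upsilon_0$ and $0<\upsilon\le\upsilon_0$, every pair in $\mathcal B(\upsilon)$ has a solution within distance $D$ of $v^{\rm old}$. Theorem 3 then applies with $r=\upsilon/\max\{1,\|A\|\}$.

Under the hypothesis of Proposition 1(ii), one can take $D=O(\upsilon)$. The bound (13) is then independent of $\upsilon$.

**Proof:** For small $\upsilon_0$, the new problems have feasible points $\tilde x,\tilde s$ in a fixed compact subset of $\operatorname{int}\mathcal Q$. They are therefore solvable. The identity $\tilde x^Ts^*+\tilde s^Tx^*=\tilde x^T\tilde s$ bounds their solutions uniformly. The last claim follows from Proposition 1(ii), because $\delta=O(\upsilon)$ on $\mathcal B(\upsilon)$. ■

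## 6 An Example

We show that Theorem 5 of [26] needs a safeguard such as step 2. With $R=\operatorname{Diag}(1,-I)$, system (15) of [26] is
$$\omega_iRz_i-A_i^Ty=c_i,\qquad\sum_i\lambda_iA_iz_i=b,\qquad(z_i)_0=1,\qquad\min(\lambda_i,\omega_i,z_i^TRz_i)=0.$$
Write it as $G(w)=0$. The iteration of [26] is $w^{k+1}=w^k-V_k^{-1}G(w^k)$, with any $V_k\in\partial_BG(w^k)$.

**Proposition 2** There is an SOCP with a solution $w^{\rm old}$ at which all $\lambda_i>0$ and every element of $\partial G(w^{\rm old})$ is nonsingular, and which has the following property. For an open set of directions in $(b,c)$ and all sufficiently small steps along them, the iteration from $w^{\rm old}$, with an admissible choice of $V_0$, does not converge.

**Proof:** We embed a cycling example for active-set methods, due to Curtis, Han and Robinson [7]. Let
$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad f=(-2,-1,3)^T.$$
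The leading minors of $H$ are $4$, $11$ and $2$, so $H=M^TM$ with $M$ nonsingular.

Take three cones $x_1,x_2,x_3$ of dimension 2 and one cone $x_4$ of dimension 5. Put $u_j=1-(x_j)_1$ for $j\le3$, and consider
$$\min\ (x_4)_0+t\,f^Tu\quad\text{s.t.}\quad(x_j)_0=1\ (j\le3),\quad(x_4)_1=1,\quad(x_4)_{2:4}=Mu.$$
The old problem has $t=0$. Its solution has all $\lambda_i=1$. For $j\le3$ it has $z_j=(1;1)$ and $\omega_j=0$, while $z_4=(1;1;0;0;0)$ and $\omega_4=1$.

Near this solution, the fourth minimum equals $z_4^TRz_4$, and the other three equal $\min(\omega_j,z_j^TRz_j)$. Linearize the smooth equations at $w^{\rm old}$. They express all increments linearly in terms of $t$ and the three increments $du_j=-d(z_j)_1$. In particular, for $j\le3$,
$$d\omega_j=(H\,du)_j+tf_j,\qquad d(z_j^TRz_j)=2\,du_j.\tag{15}$$

An element of $\partial G(w^{\rm old})$ adds the rows $a_j\,d\omega_j+2(1-a_j)\,du_j$, with $0\le a_j\le1$. A vector in its kernel therefore satisfies $du_j(H\,du)_j\le0$ for each $j$. Since $H$ is positive definite, that vector is zero. So every element is nonsingular.

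For $I\subset\{1,2,3\}$, let $G_I$ be the smooth system that selects $\omega_j$ for $j\in I$ and $z_j^TRz_j$ otherwise. Its Jacobian at $w^{\rm old}$ belongs to $\partial_BG(w^{\rm old})$. From any point within $O(t)$ of $w^{\rm old}$, a Newton step for $G_I$ leads to $w^{\rm old}+t\,h_I+O(t^2)$, where $h_I$ solves the linearized system for $t=1$. By (15), $h_I$ has the following components.

| $I$ | $du$ | $d\omega$ | next set $\{j:d\omega_j<2\,du_j\}$ |
|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13,-6,0)/11$ | $(0,0,-2)/11$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1,0,-2)/3$ | $(0,2,0)/3$ | $\emptyset$ |

All comparisons in the last column are strict. Choose $V_0=G_\emptyset'(w^{\rm old})$. For small $t>0$, the iterates then visit in turn the $O(t^2)$-neighborhoods of three points whose mutual distances are of order $t$. So they do not converge.

The vectors $h_I$ depend linearly on the direction of perturbation. The same argument therefore applies to all nearby directions. ■

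The gap in [26] lies in its Lemma 2. That lemma uses the semismoothness estimate with a constant that is uniform in the base point, and this uniformity fails across a kink.

## 7 Properties

The bounds (13) and (14) contain no condition number of the old or the new solution. They depend on the data only through $r$, $D$ and the dimensions. The accuracy enters only through an additive term, which is $\log_2\log(r/\epsilon)$ with coefficient one. The error is measured as distance to the exact solution.

In Theorem 3 the change of $A$ may be adversarial and of any size, provided the new matrix has full row rank. It may include adding or deleting rows and blocks. Taking $v^{\rm old}=0$ in Corollary 1(ii) gives a smoothed bound for solving second-order cone and semidefinite programs from a cold start.

The results have four limits.

- The family $\mathcal B$ must be full-dimensional in $(b,c)$. Perturbations of $b$ alone or of $c$ alone are not covered by Theorem 3.
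- On the exceptional set we prove only Proposition 1.
- During the first phase, counted by (13), no quadratic rate is claimed. If the solution jumps, then $D/r$ is large and this phase may cost as much as a cold start.
- The analysis assumes exact arithmetic and exact spectral decompositions. For second-order cones these are available in closed form.
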